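# A short proof of uniform oracle equivalence for cross-fitted CUSUM processes in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** Change-point tests in partially linear models are computed after the nonparametric component has been estimated. The main theorem of Chen, Chen, Jing, Zhou and Hu states that this estimation has an asymptotically negligible effect on their cumulative sum (CUSUM) process, uniformly in time. We give a short, self-contained proof. The plug-in remainders form an exchangeable sequence, so their CUSUM is controlled by their sum of squares, and no expansion of the score is needed. As in the original theorem, the data are i.i.d., the score is evaluated at the true regression coefficient, and cross-fitting uses random folds. For bounded regressors of fixed dimension, a fixed number of folds and a Lipschitz error distribution function, the remainder is $O_p(r_n^{1/2})$ whenever the $L_2$ error $r_n$ of the nuisance estimator tends to zero in probability. The original condition $\sqrt n\,r_n^2\to0$ is therefore unnecessary.

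**Keywords** partially linear models, cumulative sum, cross-fitting, exchangeability, maximal inequality

**MSC(2020)** 62G08, 62G20, 60G09

## 1 Introduction

A partially linear model with varying coefficients relates time-ordered responses to covariates through

$$Y_i=\mathbf X_i^\top\boldsymbol\beta_i+\eta(\mathbf Z_i,U_i)+\varepsilon_i,\qquad \eta(\mathbf z,u)=\mathbf z^\top\boldsymbol\alpha(u)+\gamma(u),\qquad i=1,\dots,n. \tag{1.1}$$

Here $\mathbf X_i\in\mathbb R^d$, $\mathbf Z_i\in\mathbb R^q$ and $U_i\in\mathbb R$, and the functions $\boldsymbol\alpha$ and $\gamma$ are unknown. The absence of a structural break is the hypothesis

$$\mathrm H_0:\ \boldsymbol\beta_1=\cdots=\boldsymbol\beta_n=\boldsymbol\beta. \tag{1.2}$$

Cumulative sum (CUSUM) tests for such hypotheses have a long history in linear regression [2]. Su and White [11] developed them for partially linear models, and Neumeyer and Van Keilegom [8] studied change-point tests based on nonparametric residuals. For high-dimensional linear models, Liu et al. [7] introduced a tail-adaptive CUSUM that mixes least squares and composite quantile scores.

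Chen et al. [3] carried the last construction over to (1.1), estimating $\eta$ by cross-fitting. Their main result [3, Theorem 3.3] says that the resulting process is uniformly close to the oracle process, in which $\eta$ is known. Their proof expands the error distribution function, splits the remainder into three terms, and bounds two of them by the Cauchy–Schwarz inequality. If $r_n$ denotes the $L_2$ error of the estimator, the bounds displayed for these two terms in [3, Appendix E] have orders $\sqrt n\,r_n$ and $\sqrt{nr_n}$, but they are recorded as $r_n$ and $r_n^{1/2}$. The printed argument thus misses a factor $\sqrt n$. We know of no other proof.

Our proof starts from the fact that the estimator never looks at the time index. Under $\mathrm H_0$ the remainders are therefore exchangeable, and the CUSUM of an exchangeable sequence is at most of the order of its root sum of squares, whatever its mean. The bias of the estimator never has to be computed. We obtain the following.

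(1) **A short proof at full strength.** Theorem 3.1 implies Theorem 3.3 of [3] and the rate in Remark 3.4 there. Its proof consists of one maximal inequality, proved here from Doob's inequality, and one second-moment bound.

(2) **Fewer assumptions.** For i.i.d. data, random folds, and fixed dimension and number of folds, we need only bounded regressors, independent errors with a Lipschitz distribution function, and an $L_2$-consistent out-of-fold estimator. Proposition 3.4 extends the result to estimators that are not symmetric, and to symmetric estimators that are not out-of-fold but are consistent in sample.

The tools are known. Exchangeability underlies permutation tests for change-points [1] and conformal prediction [12]. Cui et al. [5] used the exchangeability of symmetrically fitted scores to build exact rank tests for change-points. The maximal inequality is a weak-type vector version of Garsia's permutation inequality. Our proof of it follows Pozdnyakov and Steele [9, Section 5], who trace the underlying martingale to Garsia (see also Serfling [10]). Conditioning on the training folds is the standard device of [4], and the Lipschitz bound for indicator differences also appears in [3]. What we add is the application of exchangeability to the plug-in remainder itself.

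Section 2 recalls the construction, Section 3 states the results, and Section 4 concludes. The main proof is in Appendix A, and Appendix B treats the two extensions.

**Notations:** We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\mathbb I\{\cdot\}$ for an indicator. The norm $\|\mathbf v\|_{(s_0,2)}$ is the Euclidean norm of the $s_0$ coordinates of $\mathbf v$ that are largest in absolute value. For a finite sequence $x=(x_1,\dots,x_n)$ of vectors with average $\bar x$, put

$$\mathcal C(x):=\max_{0\leqslant m\leqslant n}\Big\|\sum_{i=1}^m(x_i-\bar x)\Big\|_2,\qquad V(x):=\sum_{i=1}^n\|x_i\|_2^2 .$$

## 2 Methodology

### 2.1 Change-point model

Unless stated otherwise, we work under (1.1) and (1.2), which is the setting of [3, Theorem 3.3]. Write $O_i=(\mathbf X_i,\mathbf Z_i,U_i,Y_i)$. Fix a weight $\lambda\in[0,1]$, quantile levels $\tau_1,\dots,\tau_L$ and real thresholds $b_1,\dots,b_L$ (denoted $r_\ell$ in [3]). The composite score of a regressor $\mathbf x$ and a residual $e$ is

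$$\boldsymbol S_\lambda(\mathbf x,e):=\mathbf x\Big[\frac{1-\lambda}{L}\sum_{\ell=1}^L\big(\mathbb I\{e\leqslant b_\ell\}-\tau_\ell\big)-\lambda e\Big]. \tag{2.1}$$

### 2.2 Test statistic

Algorithm 1 of [3] splits $\{1,\dots,n\}$ at random into folds $\mathcal I_1,\dots,\mathcal I_K$. This means that the vector $(k_1,\dots,k_n)$ of fold labels is exchangeable and independent of the data. For each fold $k$ and point $u$, the algorithm minimizes a local-linear composite quantile criterion in the style of [6]:

$$\sum_{j:\,k_j\ne k}\sum_{\ell=1}^L\rho_{\tau_\ell}\Big(Y_j-\mathbf X_j^\top\boldsymbol\beta^\dagger-\mathbf Z_j^\top\{\boldsymbol\alpha_0+\boldsymbol\alpha_1(U_j-u)\}-\gamma_0-\gamma_1(U_j-u)\Big)\mathcal K_h(U_j-u). \tag{2.2}$$

Here $\rho_\tau$ is the check loss and $\mathcal K_h$ is a kernel. The fit is $\widetilde\eta^{(-k)}(\mathbf z,u)=\mathbf z^\top\boldsymbol\alpha_0+\gamma_0$, taken at the minimizer.

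The offset $\boldsymbol\beta^\dagger$ and the bandwidth $h$ also minimize sums over observations in which the index $j$ enters only through $(O_j,k_j)$. (If the offset uses a second random partition, its labels are permuted along with the $k_j$.) We take each argmin to be a measurable function of its criterion; Proposition 3.4(i) removes even this convention on ties. Since a sum does not depend on the order of its terms, the procedure has the following property.

**(S)** Permuting the pairs $(O_i,k_i)$, $1\leqslant i\leqslant n$, leaves the functions $\widetilde\eta^{(-1)},\dots,\widetilde\eta^{(-K)}$ unchanged.

Let $\vartheta_i:=(\widetilde\eta^{(-k_i)}-\eta)(\mathbf Z_i,U_i)$. Replacing $\eta$ by its estimate changes the residual from $\varepsilon_i$ to $\varepsilon_i-\vartheta_i$. It therefore changes the score by

$$\xi_i:=\mathbf X_i\Big[\lambda\vartheta_i+\frac{1-\lambda}{L}\sum_{\ell=1}^LD_{i\ell}\Big],\qquad D_{i\ell}:=\mathbb I\{\varepsilon_i\leqslant b_\ell+\vartheta_i\}-\mathbb I\{\varepsilon_i\leqslant b_\ell\}. \tag{2.3}$$

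This is the remainder $\Delta\boldsymbol S_\lambda(\mathbf X_i,\vartheta_i)$ of [3]. With $a_{i,n}(t):=\mathbb I\{i\leqslant\lfloor nt\rfloor\}-\lfloor nt\rfloor/n$, its CUSUM process is

$$\mathcal R_n(t):=\frac1{\sqrt n}\sum_{i=1}^na_{i,n}(t)\,\xi_i,\qquad\text{so that}\qquad \sup_{t\in[0,1]}\|\mathcal R_n(t)\|_2=\frac{\mathcal C(\xi)}{\sqrt n}. \tag{2.4}$$

The oracle process is

$$\boldsymbol G^{\rm lin}_\lambda(t):=\frac1{\sigma\sqrt n}\sum_{i=1}^na_{i,n}(t)\,\boldsymbol S_\lambda(\mathbf X_i,\varepsilon_i),$$

where $\sigma>0$ is a fixed normalizing constant. The plug-in process $\widetilde{\boldsymbol G}_\lambda$ is defined in the same way with $\varepsilon_i-\vartheta_i$ in place of $\varepsilon_i$. For $q_0\in(0,1/2)$, the statistics $\Gamma^{\rm lin}_\lambda$ and $\widetilde\Gamma_\lambda$ are the maxima of the $(s_0,2)$-norms of these processes over $[q_0,1-q_0]$.

## 3 Theoretical properties

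Let $n_k=|\mathcal I_k|$. Let $\mathcal F_k$ be the $\sigma$-field generated by all the labels and by the observations outside $\mathcal I_k$. We use three assumptions.

**Assumption A (Sampling and design).** The triples $(\mathbf X_i,\mathbf Z_i,U_i)$ are i.i.d., with $\|\mathbf X_i\|_\infty\leqslant M$ almost surely.

**Assumption B (Errors).** The $\varepsilon_i$ are i.i.d. and independent of the covariates. Their distribution function $F_\varepsilon$ is Lipschitz with constant $C_f$.

**Assumption C (Cross-fitting consistency).** Each $\widetilde\eta^{(-k)}$ is $\mathcal F_k$-measurable, and $r_n=o_p(1)$, where

$$r_n^2:=\sum_{k=1}^K\frac{n_k}{n}\,r_{n,k}^2,\qquad r_{n,k}^2:=\int(\widetilde\eta^{(-k)}-\eta)^2\,d\mathbb P_{\mathbf Z,U}.$$

Each of these is part of the assumption with the same letter in [3]. If the $L_2$ error in [3] is read as the unconditional quantity $\bar r_n=(\mathbb E\vartheta_1^2)^{1/2}$, then $\mathbb Er_n^2=\bar r_n^2$ and $r_n=O_p(\bar r_n)$, so that reading is covered too. We do not use the eigenvalue bounds, the differentiability or positivity of the error density, the error moments, Assumption D, or the condition $\sqrt n\,r_n^2\to0$ of [3].

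**Theorem 3.1.** *Let the fits be obtained from random folds as in Subsection 2.2, and let Assumptions A–C hold. Put $B_n^2:=dM^2(r_n^2+C_fr_n)$. Then, for every $n$ and every $c>0$,*

$$\mathbb P\Big\{\sup_{t\in[0,1]}\|\mathcal R_n(t)\|_2>cB_n\Big\}\leqslant\frac{K+4}{c}. \tag{3.1}$$

*In particular, for fixed $d$ and $K$, as $n\to\infty$,*

$$\sup_{t\in[0,1]}\|\mathcal R_n(t)\|_2=O_p(r_n^{1/2})=o_p(1). \tag{3.2}$$

**Remark 3.2.** Restricting (3.2) to $[q_0,1-q_0]$ gives Theorem 3.3 of [3]. It also gives the rate $O_p(r_n^{1/2}\vee\sqrt n\,r_n^2)$ of Remark 3.4 there, without its second term. That theorem is a limit in $n$ alone, and its proof treats $\|\mathbf X_i\|_2$ as bounded by a constant, so we read it with $d$ fixed. By (3.1), $d$ may also grow, provided $dr_n=o_p(1)$. Remark 3.5 shows that some restriction on $d$ is necessary.

**Corollary 3.3.** *Under the conditions of Theorem 3.1, with $d$ and $K$ fixed,*

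$$\sup_{t\in[0,1]}\|\widetilde{\boldsymbol G}_\lambda(t)-\boldsymbol G_\lambda^{\rm lin}(t)\|_2=o_p(1)\qquad\text{and}\qquad\widetilde\Gamma_\lambda-\Gamma_\lambda^{\rm lin}=o_p(1).$$

*Proof.* The two processes differ by $\mathcal R_n/\sigma$, and $\|\cdot\|_{(s_0,2)}$ is a norm dominated by $\|\cdot\|_2$. □

Theorem 3.1 uses two properties of the fits: the symmetry (S) and the out-of-fold condition in Assumption C. Either one can be given up.

**Proposition 3.4.** *Let Assumptions A and B hold, with random folds and with $d$ and $K$ fixed.*

(i) *Under Assumption C, (3.2) holds whether or not the fits satisfy* (S). *It also holds when $\boldsymbol\beta_i$ varies with $i$, if $\xi_i$ is still defined by (2.3) from the true errors.*

(ii) *Under $\mathrm H_0$ and* (S), *if $n^{-1}\sum_i\vartheta_i^2=o_p(1)$, then $\sup_{t\in[0,1]}\|\mathcal R_n(t)\|_2=o_p(1)$, whether or not Assumption C holds.*

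Part (ii) is relevant because Algorithm 1 of [3], as printed, computes $\boldsymbol\beta^\dagger$ and $h$ from the whole sample. The independence assumed in Assumption C, here and in [3], describes the version in which they are fixed or computed from the training folds. Both versions satisfy (S).

**Remark 3.5.** Assumptions A–D of [3] do not by themselves give the conclusion if the folds are not random or if $d$ is unrestricted. In both examples below, $n$ is even, $\lambda=1$, the errors are Gaussian, $\mathbf Z_i$ and $U_i$ are bounded, and the fits are deterministic with $r_n=n^{-2/5}$.

(a) Let $d=1$ and $X_i\equiv1$. Take the two halves of the time axis as folds, and let $\widetilde\eta^{(-k)}=\eta+(-1)^kr_n$. Then $|\mathcal R_n(1/2)|=\sqrt n\,r_n/2\to\infty$.

(b) Let the folds be random and $\widetilde\eta^{(-k)}=\eta+r_n$. Let $\mathbf X_i$ consist of $d=n$ independent symmetric signs. Then $r_n^{-2}\|\mathcal R_n(1/2)\|_2^2$ is a sum of $n$ i.i.d. terms with mean $1/4$ and variance at most $1/8$. Hence $\|\mathcal R_n(1/2)\|_2^2=(1/4+o_p(1))\,n^{1/5}\to\infty$ in probability.

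## 4 Conclusion

In the setting of Theorem 3.1, oracle equivalence is a consequence of symmetry. CUSUM centering removes the common mean of the remainders, and consistency of the nuisance estimator makes their fluctuations small. Like the theorem it reproves, our result concerns the score at the true regression coefficient. We have not examined the effect of estimating that coefficient, or the high-dimensional bootstrap, power and localization statements of [3].

## Appendix A Proof of Theorem 3.1

The only result we quote is Doob's inequality: a nonnegative submartingale $(T_m)_{m\leqslant p}$ satisfies $\mathbb P\{\max_mT_m>y\}\leqslant\mathbb ET_p/y$ for $y>0$.

**Lemma A.1.** *If $x=(x_1,\dots,x_n)$ is an exchangeable sequence of random vectors, then $\mathbb P\{\mathcal C(x)^2>cV(x)\}\leqslant4/c$ for every $c>0$.*

*Proof.* Conditioning on the unordered values, we may assume that $x$ is a uniformly random ordering of fixed vectors. Subtracting $\bar x$ from each term preserves $\mathcal C$ and does not increase $V$, so we may also assume that $\sum_ix_i=0$. If $V=V(x)$ is then zero, there is nothing to prove. Otherwise put $S_m=x_1+\dots+x_m$ and $p=\lfloor n/2\rfloor$.

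Given $x_1,\dots,x_m$, each later term has mean $-S_m/(n-m)$. In particular, $\mathbb E\langle x_i,x_j\rangle=\mathbb E\langle x_1,x_2\rangle\leqslant0$ for $i\neq j$, so $\mathbb E\|S_p\|_2^2\leqslant pV/n\leqslant V/2$. Moreover, for $m\leqslant p$,

$$N_m:=\mathbb E[S_p\mid x_1,\dots,x_m]=\frac{n-p}{n-m}\,S_m,\qquad\text{so}\qquad\|S_m\|_2\leqslant2\|N_m\|_2 .$$

Doob's inequality for the submartingale $\|N_m\|_2^2$ gives

$$\mathbb P\Big\{\max_{m\leqslant p}\|S_m\|_2^2>cV\Big\}\leqslant\frac{4\,\mathbb E\|S_p\|_2^2}{cV}\leqslant\frac2c .$$

For $m>p$, the vector $-S_m$ is the sum of the last $n-m\leqslant p$ terms. The same bound for the reversed sequence covers these $m$. □

*Proof of Theorem 3.1.* **Step 1: Exchangeability.** The pairs $(O_i,k_i)$ are exchangeable. By (S) and (2.3), permuting them permutes $\xi_1,\dots,\xi_n$ in the same way. Hence $\xi$ is exchangeable, and Lemma A.1 gives

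$$\mathbb P\{\mathcal C(\xi)^2>cV(\xi)\}\leqslant4/c. \tag{A.1}$$

**Step 2: The sum of squares.** The bracket in (2.3) is a convex combination of $\vartheta_i$ and the numbers $D_{i\ell}\in\{-1,0,1\}$. Therefore

$$\|\xi_i\|_2^2\leqslant dM^2\Big(\vartheta_i^2+\frac1L\sum_{\ell=1}^L|D_{i\ell}|\Big). \tag{A.2}$$

Let $i\in\mathcal I_k$. Given $\mathcal F_k$ and $(\mathbf Z_i,U_i)$, the value $\vartheta_i$ is fixed and $\varepsilon_i$ has law $F_\varepsilon$. So $|D_{i\ell}|$ has conditional mean $|F_\varepsilon(b_\ell+\vartheta_i)-F_\varepsilon(b_\ell)|\leqslant C_f|\vartheta_i|$. It follows that

$$\mathbb E\Big[\sum_{i\in\mathcal I_k}\|\xi_i\|_2^2\,\Big|\,\mathcal F_k\Big]\leqslant n_k\,dM^2\big(r_{n,k}^2+C_fr_{n,k}\big).$$

Since $\sum_kn_kr_{n,k}\leqslant nr_n$, these $K$ bounds add up to at most $nB_n^2$. The conditional Markov inequality in each fold gives

$$\mathbb P\{V(\xi)>cnB_n^2\}\leqslant K/c. \tag{A.3}$$

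Outside the events in (A.1) and (A.3), we have $\mathcal C(\xi)\leqslant c\sqrt n\,B_n$. By (2.4) this proves (3.1), and (3.2) follows because $r_n=o_p(1)$. □

## Appendix B Proof of Proposition 3.4

*Proof.* (i) Let $\xi^{(k)}$ be the subsequence of $\xi$ indexed by a nonempty fold $\mathcal I_k$, and let $\bar\xi_k$ be its average. Put $\mathbf 1_k=(\mathbb I\{k_i=k\})_{i\leqslant n}$. Write $\xi_i=(\xi_i-\bar\xi_{k_i})+\bar\xi_{k_i}$ and use that $\mathcal C$ is a seminorm:

$$\mathcal C(\xi)\leqslant\sum_k\Big\{\mathcal C(\xi^{(k)})+\|\bar\xi_k\|_2\,\mathcal C(\mathbf 1_k)\Big\}.$$

The sequence $\xi^{(k)}$ is i.i.d. given $\mathcal F_k$, and $\mathbf 1_k$ is exchangeable. Also $\|\bar\xi_k\|_2^2\,V(\mathbf 1_k)=n_k\|\bar\xi_k\|_2^2\leqslant V(\xi^{(k)})$. Applying Lemma A.1 to both sequences shows that, outside an event of probability at most $8K/c$,

$$\mathcal C(\xi)\leqslant2\sum_k\sqrt{cV(\xi^{(k)})}\leqslant2\sqrt{cKV(\xi)}.$$

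Neither this argument nor Step 2 of Appendix A uses (S) or the constancy of $\boldsymbol\beta_i$. Combining the last bound with (A.3) gives (3.2).

(ii) Step 1 of Appendix A still applies, so it suffices to show that $V(\xi)/n=o_p(1)$. If $D_{i\ell}\neq0$, then $|\varepsilon_i-b_\ell|\leqslant|\vartheta_i|$. Hence, for every $\delta>0$,

$$|D_{i\ell}|\leqslant\mathbb I\{|\varepsilon_i-b_\ell|\leqslant\delta\}+\vartheta_i^2/\delta^2 .$$

By (A.2) and the law of large numbers, $V(\xi)/n\leqslant2dM^2C_f\delta+o_p(1)$. Since $\delta$ is arbitrary, the claim follows. □
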